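\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}^1}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\Wper}{W_{\mathrm{per}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{From robust periodic stability to uniform exponential stability:
elementary proofs for Markovian jump linear systems and for linear ODEs
over semiflows with a closing property}
\author{Claude}
\date{Autonomous unpublished manuscript}

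\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of two theorems of X.~Dai. They say that
robust periodic stability and uniform exponential stability are equivalent for
each of the following systems.
\begin{enumerate}
\item[(1)] A discrete-time Markovian jump linear system with finitely many real
matrices. The underlying Gel'fand--Berger--Wang formula is obtained from the
entries and the traces of the powers of one block matrix. The classical
Berger--Wang theorem is not assumed.
\item[(2)] A linear ODE with continuous coefficients, driven by a semiflow on a
compact metric space that has the closing by periodic orbits property. A trace
estimate and a compactness argument take the place of Liao's perturbation lemma.
\end{enumerate}
Neither proof uses ergodic theory.

\medskip
\noindent\textit{Keywords:} Markovian jump linear system, random linear ODE,
robust periodic stability, Berger--Wang formula, Kronecker power.

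\noindent\textit{MSC:} 34D23, 93D09, 93C30, 15A18.
\end{abstract}

\section{Introduction}\label{sec1}

This paper concerns the problem of deducing uniform exponential stability of a
driven linear system from its behavior over periodic orbits. Dai~\cite{Dai}
showed, in two settings, that the deduction is valid when the periodic stability
survives small perturbations. We prove both of his theorems, with unchanged
hypotheses, by elementary means.

Fix $d\ge1$. Vectors carry the Euclidean norm and matrices the operator norm; no
statement below depends on this choice. Spaces of continuous maps carry the
supremum norm, and a maximum over the empty set is $0$. The spectral radius of
$M$ is $\rho(M)$. We use Gel'fand's formula $\rho(M)=\lim_n\|M^n\|^{1/n}$ and the
bound
\begin{equation}\label{eq:tr}
|\tr M|\le d\,\rho(M)\qquad(M\in\R^{d\times d}).
\end{equation}

\subsection{Markovian jump linear systems}

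Let $\A=(A_1,\dots,A_K)$ be real $d\times d$ matrices, possibly singular. Let
$\bA\in\{0,1\}^{K\times K}$ be arbitrary; for a Markov chain, $\bA_{ij}=1$ marks
the transitions $i\to j$ of positive probability. The set $\varSigma_\bA^+$ of
switching laws consists of the sequences $\sigma(1),\sigma(2),\dots$ in
$\{1,\dots,K\}$ with $\bA_{\sigma(n)\sigma(n+1)}=1$ for all $n$. The
\emph{Markovian jump linear system} (MJLS) is
\begin{equation}\label{eq:mjls}
x_n=A_{\sigma(n)}x_{n-1}\qquad(n\ge1,\ \sigma\in\varSigma_\bA^+).
\end{equation}
For a word $w=(w_1,\dots,w_n)$ write $A_w=A_{w_n}\cdots A_{w_1}$. Let
$\Wper^n(\bA)$ be the set of words with
$\bA_{w_1w_2}\cdots\bA_{w_{n-1}w_n}\bA_{w_nw_1}=1$, and put
\[
N_n(\A)=\max_{\sigma\in\varSigma_\bA^+}\|A_{\sigma(n)}\cdots A_{\sigma(1)}\|.
\]
The MJLS is \emph{uniformly exponentially stable} if $N_n(\A)\le C\gamma^n$ for
all $n\ge1$, for some $C>0$ and $0<\gamma<1$.

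\begin{defn}
The MJLS \eqref{eq:mjls} is \emph{robustly periodically stable} if there is
$\varepsilon>0$ such that $\rho(B_w)<1$ for all $w\in\bigcup_{n\ge1}\Wper^n(\bA)$
and all real $\B=(B_1,\dots,B_K)$ with $\max_k\|B_k-A_k\|<\varepsilon$.
\end{defn}

\begin{theorem}[{\cite[Theorem~1.2]{Dai}}]\label{thm:mjls}
For every $\A$ and $\bA$ as above, robust periodic stability of \eqref{eq:mjls}
is equivalent to its uniform exponential stability.
\end{theorem}

The substance of this theorem is the following formula.

\begin{theorem}[{Gel'fand--Berger--Wang formula, \cite[Theorem~1.4]{Dai}}]\label{thm:bw}
For every $\A$ and $\bA$ as above,
\[
\limsup_{n\to\infty}\ \max_{w\in\Wper^n(\bA)}\rho(A_w)^{1/n}
=\lim_{n\to\infty}N_n(\A)^{1/n}.
\]
\end{theorem}

\subsubsection{Earlier proofs}

When all $\bA_{ij}=1$, this is the theorem of Berger and Wang~\cite{BW} for
finite sets. Dai's proof of the general case uses the multiplicative ergodic
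theorem for noninvertible matrices and invariant cones. Kozyakin~\cite{Koz} found
a simpler route, a lift that reduces the formula to the Berger--Wang theorem; see
also \cite{CGP,XA}. That theorem must then be proved. Elsner~\cite{Els} does so
by reducing to irreducible families and constructing an extremal norm, and
Bochi~\cite{Boc} by an inequality obtained from geometric invariant theory.
Breuillard~\cite{Bre} gives streamlined and quantitative versions of both
approaches. Bui~\cite{Bui} has a combinatorial proof for nonnegative matrices.

\subsubsection{Outline of the proof of Theorem~\ref{thm:bw}}

Call the two sides of the formula $r$ and $R$. For even $m$ we form a block
matrix $L$ from the Kronecker powers $A_i^{\otimes m}$ and show that
\[
R^m\le\rho(L)\le Kr^m.
\]
The first inequality comes from the entries of $L^n$ and the second from its
trace. Letting $m\to\infty$ gives $R\le r$.

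The ingredients have precedents. Without constraints, the first inequality is the
Kronecker bound of Protasov~\cite{Pro} and of Blondel and Nesterov~\cite{BN}.
Traces were connected with the joint spectral radius by Chen and Zhou~\cite{CZ}
and Xu~\cite{Xu}. Xu and Xiao~\cite{XX} characterized the generalized spectral
radius by Kronecker powers using power sums, which is the closest precedent we
know for the second inequality. The block pattern of $L$ is that of Kozyakin's
lift and, for $m=2$, of the second-moment operator of a jump system~\cite{CF}. We
claim no priority for these ingredients. Our point is that together they prove
the constrained formula directly from Gel'fand's formula.

\subsection{Random linear ordinary differential equations}

Let $(t,w)\mapsto t\cdot w$, $t\ge0$, be a continuous semiflow on a compact
metric space $(W,\dist)$. A \emph{period} of $p\in W$ is a number $\tau>0$ with
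$\tau\cdot p=p$. Points that have a period are \emph{periodic}; this includes the
fixed points. The \emph{prime period} $\pi$ of such a point is the infimum of its
periods. By continuity, $p$ is fixed if $\pi=0$, and $\pi$ is a period if $\pi>0$.

\begin{defn}
The semiflow has the \emph{closing by periodic orbits property} if for each
$\eta>0$ there is $\eta'>0$ with the following property. Whenever $\tau\ge1$ and
$0<\dist(w,\tau\cdot w)<\eta'$, some point $p=\tau\cdot p$ satisfies
$\dist(t\cdot w,t\cdot p)<\eta$ for all $t\in[0,\tau]$.
\end{defn}

For $X\in C(W,\R^{d\times d})$, let $\sX(t,w)$ be the fundamental solution of
\[
\dot x(t)=X(t\cdot w)\,x(t)
\]
with $\sX(0,w)=I$. It is jointly continuous and satisfies
$\sX(s+t,w)=\sX(t,s\cdot w)\sX(s,w)$. The solution belonging to $Y$ is written
$\sY$. We call $X$ \emph{uniformly exponentially stable} if
$\|\sX(t,w)\|\le C\gamma^t$ for all $t\ge0$ and $w\in W$, for some $C>0$ and
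$0<\gamma<1$.

\begin{defn}\label{def:rob}
$X$ is \emph{robustly periodically stable} if there is $\varepsilon>0$ such that
$\|\sY(t,p)\|$ decays exponentially as $t\to\infty$, for every periodic point $p$
and every $Y\in C(W,\R^{d\times d})$ with $\|Y-X\|<\varepsilon$. The constants of
the decay may depend on $Y$ and $p$.
\end{defn}

\begin{theorem}[{\cite[Theorem~1.8]{Dai}}]\label{thm:ode}
Suppose that a continuous semiflow on a compact metric space $W$ has the closing
by periodic orbits property. Then, for every $X\in C(W,\R^{d\times d})$, robust
periodic stability is equivalent to uniform exponential stability.
\end{theorem}

\subsubsection{Outline of the proof of Theorem~\ref{thm:ode}}

The only earlier proof we know is Dai's. It derives a quasi contraction estimate
for subdivided periodic orbits from Liao's perturbation lemma, approximates
ergodic measures by periodic ones, and applies semi-uniform ergodic theorems.

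We instead copy the coefficients along an orbit arc onto a periodic orbit that
shadows it. A trace estimate then shows that the arc contracts at a definite
rate. If $X$ is not uniformly stable, compactness gives almost closed arcs that
contract more slowly than this, and closing them yields a contradiction.
Perturbing the coefficients along a periodic orbit is an idea that goes back to
Franks~\cite{Fra}, Pliss~\cite{Pli}, Liao and Ma\~n\'e~\cite{Man}. Our
compactness step combines the argument of Fenichel's uniformity lemma~\cite{Fen}
with a simple form of Pliss's selection of times.

\subsection{Cocycles over an irrational rotation}

The same trace estimate proves the companion result of \cite{Dai} on rotations of
$\T=\R/\mathbb{Z}$. For $S\in C(\T,\mathrm{GL}(d,\R))$ and $x\in\R$, put
$\sS_x(k,z)=S(z+(k-1)x)\cdots S(z+x)S(z)$. Define $\mathscr{B}_x$ from $B$ in the
same way. In the statement below, the threshold $n_0$ does not depend on $B$;
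this is how we read \cite[Definition~1.10]{Dai}.

\begin{theorem}[{\cite[Theorem~1.11]{Dai}}]\label{thm:rot}
Let $\omega$ be irrational, and let $x_n$ be reduced fractions with denominators
$q_n\to\infty$ and $|\omega-x_n|<q_n^{-2}$. Let $S\in C(\T,\mathrm{GL}(d,\R))$.
Suppose there are $\varepsilon>0$ and $n_0$ such that
$\rho(\mathscr{B}_{x_n}(q_n,z))<1$ for all $n\ge n_0$, all $z\in\T$ and all
$B\in C(\T,\mathrm{GL}(d,\R))$ with $\|B-S\|<\varepsilon$. Then
$\max_z\|\sS_\omega(k,z)\|$ decays exponentially as $k\to\infty$.
\end{theorem}

\section{The Gel'fand--Berger--Wang formula by Kronecker powers}\label{sec2}

Write $r=r(\A)$ and $R=R(\A)$ for the left and right sides of the formula in
Theorem~\ref{thm:bw}. Since $\varSigma_\bA^+$ is shift invariant, the sequence
$N_n(\A)$ is submultiplicative. Hence $R$ exists and equals
$\inf_nN_n(\A)^{1/n}$, and uniform exponential stability means $R<1$. If
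$w\in\Wper^n(\bA)$, then its $k$-fold repetition lies in $\Wper^{kn}(\bA)$ and
has product $A_w^k$. Thus $\rho(A_w)^{1/n}\le r$, and $\|A_w^k\|\le N_{kn}(\A)$.
With Gel'fand's formula this gives
\begin{equation}\label{eq:easy}
\rho(A_w)^{1/n}\le r\le R\qquad(w\in\Wper^n(\bA)).
\end{equation}

\subsection{Traces of powers}

The following fact is classical; see \cite{Wim}.

\begin{lemma}\label{lem:pow}
Every square matrix $L$ satisfies $\rho(L)\le\limsup_n|\tr L^n|^{1/n}$.
\end{lemma}

\begin{proof}
For small $z$ we have
$\sum_{n\ge1}\tr(L^n)z^n=\sum_\lambda \lambda z/(1-\lambda z)$, where $\lambda$
runs over the eigenvalues with multiplicity. The right side has a pole at
$1/\lambda$ for each eigenvalue $\lambda\ne0$. So the radius of convergence of
the series is at most $1/\rho(L)$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:bw} and \ref{thm:mjls}}

Recall that the Kronecker power $M^{\otimes m}$ has entries
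$M_{a_1b_1}\cdots M_{a_mb_m}$, indexed by the pairs of $m$-tuples
$(a_1,\dots,a_m)$, $(b_1,\dots,b_m)$. It satisfies
$(MM')^{\otimes m}=M^{\otimes m}M'^{\otimes m}$ and
$\tr M^{\otimes m}=(\tr M)^m$.

\begin{proof}[Proof of Theorem~\ref{thm:bw}]
Fix an even $m\ge2$. Let $L$ be the $K\times K$ block matrix whose $(j,i)$ block
is $\bA_{ij}A_i^{\otimes m}$. The $(j,i)$ block of $L^n$ is
\begin{equation}\label{eq:Ln}
\sum_{w:\ w_1=i}\bA_{w_1w_2}\cdots\bA_{w_{n-1}w_n}\bA_{w_nj}\;A_w^{\otimes m},
\end{equation}
where $w$ runs over words of length $n$.

\emph{Entries.} The entry of $A_w^{\otimes m}$ in position
$(a,\dots,a),(b,\dots,b)$ is $((A_w)_{ab})^m$, which is nonnegative because $m$
is even. In this position, therefore, each term of \eqref{eq:Ln} is at most the
whole sum, and hence at most $\|L^n\|$. For any $\sigma\in\varSigma_\bA^+$, the
word $w=(\sigma(1),\dots,\sigma(n))$ occurs in \eqref{eq:Ln} with coefficient $1$
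when $i=\sigma(1)$ and $j=\sigma(n+1)$. As $\|M\|\le d\max_{a,b}|M_{ab}|$, we get
$N_n(\A)^m\le d^m\|L^n\|$. Gel'fand's formula gives
\[
R^m\le\rho(L).
\]

\emph{Traces.} The diagonal blocks in \eqref{eq:Ln} collect exactly the words of
$\Wper^n(\bA)$. By \eqref{eq:tr} and \eqref{eq:easy},
\[
0\le\tr L^n=\sum_{w\in\Wper^n(\bA)}(\tr A_w)^m\le K^n(d\,r^n)^m.
\]
Lemma~\ref{lem:pow} gives
\[
\rho(L)\le Kr^m.
\]

Thus $R\le K^{1/m}r$ for every even $m$, so $R\le r$. The reverse inequality is
in \eqref{eq:easy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mjls}]
If the MJLS is robustly periodically stable, take $\B=\alpha\A$ with $\alpha>1$
close to $1$. This gives $\alpha r\le1$, so $R=r<1$.

Conversely, if $R<1$ then $N_n(\A)<1$ for some $n$. The function $N_n$ is a
maximum of finitely many continuous functions. Hence $R(\B)\le N_n(\B)^{1/n}<1$
for all $\B$ near $\A$, and \eqref{eq:easy} applied to $\B$ gives robust periodic
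stability.
\end{proof}

\section{Uniform stability of random linear ODEs}\label{sec3}

Put $a=\|X\|$. For a continuous $b\colon[0,T]\to\R^{d\times d}$, let $\Phi_b$
solve $\dot\Phi_b=b\Phi_b$ with $\Phi_b(0)=I$. If $\|b\|,\|\tilde b\|\le\beta$,
Gronwall's inequality and variation of constants give
\begin{equation}\label{eq:gron}
\|\Phi_b(T)\|\le e^{\beta T},\qquad
\|\Phi_b(T)-\Phi_{\tilde b}(T)\|\le e^{\beta T}\int_0^T\|b(t)-\tilde b(t)\|\,dt.
\end{equation}
We also use Tietze's theorem in the following form. A continuous map from a
closed subset of a metric space into a closed ball of $\R^{d\times d}$ extends to
a continuous map of the whole space into that ball. (Extend the entries, then
retract radially.)

\subsection{A trace test}

\begin{lemma}\label{lem:test}
Let $M\in\R^{d\times d}$ and $\delta>0$. If $|\tr((I+E)M)|\le\beta$ for all
$E\in\R^{d\times d}$ with $\|E\|\le\delta$, then $\|M\|\le\beta/\delta$.
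\end{lemma}

\begin{proof}
Assume $M\ne0$. Take $E=\pm\delta M^{\mathsf T}/\|M\|$ and subtract the two
traces. This gives $\delta\tr(M^{\mathsf T}M)\le\beta\|M\|$, while
$\tr(M^{\mathsf T}M)\ge\|M\|^2$.
\end{proof}

\subsection{Contraction near periodic orbits}

\begin{lemma}\label{lem:contr}
Let $X$ be robustly periodically stable, with $\varepsilon$ as in
Definition~\ref{def:rob}. Put $c=\varepsilon/8$ and
$\delta=\min\{1/2,\,c/(2a+1)\}$. If $p$ has prime period $\pi\ge1$ and $w\in W$
satisfies $\|X(t\cdot w)-X(t\cdot p)\|\le2c$ for $0\le t\le\pi$, then
\[
\|\sX(\pi,w)\|\le\frac d\delta\,e^{-2c\pi}.
\]
\end{lemma}

\begin{proof}
We first show that every continuous $b\colon[0,\pi]\to\R^{d\times d}$ satisfies
\begin{equation}\label{eq:claim}
\max_{0\le t\le\pi}\|b(t)-X(t\cdot p)\|\le6c
\quad\Longrightarrow\quad|\tr\Phi_b(\pi)|\le d.
\end{equation}
The map $t\mapsto t\cdot p$ is injective on $[0,\pi)$, since
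$s\cdot p=t\cdot p$ with $0\le s<t<\pi$ would make $\pi-t+s<\pi$ a period. So the
orbit of $p$ is the interval $[0,\pi]$ with its endpoints glued together. For
$k\ge1$, the function
\[
\min\{1,\,kt,\,k(\pi-t)\}\,\bigl(b(t)-X(t\cdot p)\bigr)
\]
vanishes at both endpoints, and hence is a continuous function on this orbit.
Extend it to $P_k\in C(W,\R^{d\times d})$ with $\|P_k\|\le6c<\varepsilon$, and
put $Y_k=X+P_k$. The powers $\sY_k(\pi,p)^n=\sY_k(n\pi,p)$ tend to $0$ by
hypothesis, so $|\tr\sY_k(\pi,p)|\le d$ by \eqref{eq:tr}. By \eqref{eq:gron},
$\sY_k(\pi,p)\to\Phi_b(\pi)$ as $k\to\infty$. This proves \eqref{eq:claim}.

Now let $\|E\|\le\delta$, and put
\[
G(t)=I+\frac t\pi E,\qquad\Psi(t)=e^{2ct}\,G(t)\,\sX(t,w)\qquad(0\le t\le\pi).
\]
Then $\Psi(0)=I$. Writing $X_t=X(t\cdot w)$ and differentiating, we find that
$\Psi=\Phi_b$ for
\[
b=X_t+2cI+(\dot G+GX_t-X_tG)\,G^{-1}.
\]
We have $\|\dot G\|\le\delta$, $\|GX_t-X_tG\|\le2a\delta$ and $\|G^{-1}\|\le2$,
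so the last term has norm at most $2(2a+1)\delta\le2c$. Therefore
$\|b(t)-X(t\cdot p)\|\le6c$, and \eqref{eq:claim} yields
\[
\bigl|\tr\bigl((I+E)\sX(\pi,w)\bigr)\bigr|\le d\,e^{-2c\pi}.
\]
Lemma~\ref{lem:test} finishes the proof.
\end{proof}

\subsection{A compactness lemma}

For $c>0$, consider the compact set
\[
Z_c=\{w\in W:\ \|\sX(t,w)\|\ge e^{-ct}\text{ for all }t\ge0\}.
\]

\begin{lemma}\label{lem:comp}
If $X$ is not uniformly exponentially stable and $c>0$, then there are $w\in W$
and times $s_k\to\infty$ with $s_k\cdot w\in Z_c$ for all $k$.
\end{lemma}

\begin{proof}
Some $w$ satisfies $\|\sX(t,w)\|\ge1$ for all $t\ge0$. Indeed, otherwise the open
sets $\{w:\|\sX(t,w)\|<\gamma^t\}$, with $t>0$ and $0<\gamma<1$, cover $W$. Take
a finite subcover, and let $T$ and $\gamma$ be the largest values of the two
parameters that occur in it. Every orbit arc can then be cut into successive
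pieces, each contracting by at least the factor $\gamma^{\text{length}}$, and a
remainder shorter than $T$. Hence $\|\sX(t,w)\|\le e^{aT}\gamma^{t-T}$ for all
$t$ and $w$, contrary to the hypothesis.

For such a $w$, the continuous function $g(s)=e^{cs}\|\sX(s,w)\|$ tends to
infinity. Let $s_k$ be a point where it attains its minimum on $[k,\infty)$. Then
for all $t\ge0$,
\[
\|\sX(t,s_k\cdot w)\|\ge\frac{\|\sX(s_k+t,w)\|}{\|\sX(s_k,w)\|}
=e^{-ct}\,\frac{g(s_k+t)}{g(s_k)}\ge e^{-ct}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ode}}

\begin{proof}
Suppose first that $X$ is uniformly exponentially stable. Choose $T>0$ with
$\|\sX(T,w)\|\le1/4$ for all $w$. By \eqref{eq:gron}, every $Y$ close enough to
$X$ satisfies $\|\sY(T,w)\|\le1/2$ for all $w$, and so is uniformly exponentially
stable. In particular, $X$ is robustly periodically stable.

Conversely, suppose that $X$ is robustly periodically stable but not uniformly
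exponentially stable. Take $c$ and $\delta$ from Lemma~\ref{lem:contr}. The
perturbation $X+cI$ has fundamental solution $e^{ct}\sX(t,p)$, which must tend to
$0$ when $p$ is periodic. Hence \emph{$Z_c$ contains no periodic point}.

Take $w$ and $s_k$ from Lemma~\ref{lem:comp}. After passing to a subsequence, the
points $w_k=s_k\cdot w\in Z_c$ converge to some $z\in Z_c$, and
$\tau_k=s_{k+1}-s_k\ge1$. The distances
$\dist(w_k,\tau_k\cdot w_k)=\dist(w_k,w_{k+1})$ tend to $0$, and they are
positive because $w_k$ is not periodic. Along a subsequence of the pairs
$(w_k,\tau_k)$, the closing property therefore gives points $p_k=\tau_k\cdot p_k$
with
\begin{equation}\label{eq:shadow}
\max_{0\le t\le\tau_k}\dist(t\cdot w_k,t\cdot p_k)\longrightarrow0.
\end{equation}
In particular, $p_k\to z$.

The prime periods $\pi_k\le\tau_k$ of the points $p_k$ tend to infinity.
Otherwise infinitely many $p_k$ would have a period in a fixed compact interval
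$[1,T]$. A limit of these periods would be a period of $z$, but $z\in Z_c$.

By \eqref{eq:shadow} and the uniform continuity of $X$, Lemma~\ref{lem:contr}
applies to $p_k$ and $w_k$ for large $k$. Since $w_k\in Z_c$, we obtain
\[
e^{-c\pi_k}\le\|\sX(\pi_k,w_k)\|\le\frac d\delta\,e^{-2c\pi_k}.
\]
This is impossible as $\pi_k\to\infty$.
\end{proof}

\section{Uniform stability over an irrational rotation}\label{sec4}

\begin{proof}[Proof of Theorem~\ref{thm:rot}]
Decrease $\varepsilon$ so that every $B\in C(\T,\R^{d\times d})$ with
$\|B-S\|<\varepsilon$ has invertible values. Choose $\delta>0$ with
$((1+\delta)^2-1)\|S\|\le\varepsilon/4$. Then choose $n\ge n_0$ so large that,
with $q=q_n$ and $x=x_n$,
\[
\frac d\delta(1+\delta)^{-q}\le\frac12,\qquad
\|S(z)-S(z')\|\le\frac\varepsilon4\ \text{ whenever }\dist(z,z')\le\frac1q.
\]
Fix $z\in\T$ and $E$ with $\|E\|\le\delta$. The points $z+kx$, $0\le k<q$, are
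distinct, and $\dist(z+kx,z+k\omega)\le1/q$. Prescribe
\[
B(z+kx)=(1+\delta)(I+E_k)\,S(z+k\omega)\qquad(0\le k<q),
\]
where $E_{q-1}=E$ and all other $E_k$ are $0$. These values lie within
$\varepsilon/2$ of $S(z+kx)$, so they extend to a continuous $B$ with
$\|B-S\|\le\varepsilon/2$. Since
$\mathscr{B}_x(q,z)=(1+\delta)^q(I+E)\sS_\omega(q,z)$, the hypothesis and
\eqref{eq:tr} give
\[
\bigl|\tr\bigl((I+E)\sS_\omega(q,z)\bigr)\bigr|\le d(1+\delta)^{-q}.
\]
By Lemma~\ref{lem:test}, $\|\sS_\omega(q,z)\|\le1/2$. This holds for every $z$,
and the exponential decay follows by iteration.
\end{proof}

\section{Concluding remarks}

All three proofs pass from spectral radii to norms through the trace. For the
MJLS, even Kronecker powers prevent cancellation between different products. For
the ODE and the rotation, the freedom to perturb turns a bound on traces into a
bound on norms.

Two intermediate results of \cite{Dai} are neither used nor reproved here: the
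periodic approximation of the Lyapunov exponents of each ergodic measure, and the
quasi contraction estimate for arbitrary subdivisions. Also, the factor $K^{1/m}$
in Section~\ref{sec2} requires the family to be finite, as it is in
Theorem~\ref{thm:bw}. We make no claim about the Berger--Wang theorem for
infinite bounded families.

\end{document}
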